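# SHARP LIMITS ON LOCAL MINIMALITY FOR UNIVARIATE SEARCHES WITH A SHRINKING INTERVAL OF UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## Abstract.

We determine how nearly minimal the limit of a univariate search can be guaranteed to be, when the function $F$ is a maximum of finitely many $C^r$ functions and the search must report intervals of uncertainty whose lengths tend to zero. Ordinary bracketing gives a limit $z$ with $F(x)\ge F(z)-o(|x-z|^r)$. We show that no deterministic search can replace the remainder by $O(|x-z|^r\omega(|x-z|))$ for any prescribed nondecreasing $\omega$ tending to zero at the origin, however many evaluations it makes. A randomized search can do so if and only if $\int_0^1dt/\omega(t)$ is finite. Thus randomization attains every order below $r+1$, but not $r+1$. No search, randomized or not, locates a local minimum of every $C^\infty$ function. The lower bounds allow derivatives to be evaluated, while the matching algorithm uses values of $F$ only.

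## Table of contents.

1. Introduction
2. Notation
3. Bounds for Univariate Minimization Methods
4. A Randomized Algorithm
5. Extensions to a Wider Class of Methods
6. Concluding Remarks

## 1. Introduction.

An exact linear search for a minimax problem, an $\ell_1$ problem or an exact penalty function requires the minimization of a univariate function

$$F(x)=\max_{1\le i\le m}f_i(x), \tag{1.1}$$

where the $f_i$ are smooth. The usual procedure is to enclose a minimum in an interval of uncertainty and reduce this interval step by step. Although every interval may contain a local minimum, the point to which they shrink need not be one.

Murray and Overton [1, Theorem 4] prove that, for continuously differentiable $f_i$, their algorithms converge to a local minimum or to a point where a one-sided derivative vanishes. They also remark, after their Theorem 1 and without details, that the underlying procedure could be altered so that the limit is always a local minimum. In this report we ask how far the conclusion can be strengthened by any method whose interval of uncertainty shrinks to a point. We call such a method a *search*.

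Say that $z$ is a minimum of order $q$ if $F(x)\ge F(z)-C|x-z|^q$ near $z$ for some $C$. When the $f_i$ are of class $C^r$, the orders which can be guaranteed are as follows.

| Search | Orders $q>r$ attainable for every $F$ |
|---|---|
| Deterministic, at any speed | none |
| Randomized, at any speed | exactly those with $q<r+1$ |
| Randomized, with interval length $O(n^{-p})$ after $n$ evaluations | none with $q>r+r/p$ |

The first two lines are proved for general remainders as well as for powers. In this respect golden section search [2] is already optimal among deterministic searches. The randomized algorithm of Section 4 is strictly better, and is itself optimal.

The closest earlier work known to us concerns the cost of reaching a fixed tolerance. Chewi, Bubeck and Salim [3] and Zhou and Suzuki [4] determine the number of evaluations needed to obtain $|F'|<\epsilon$ for a smooth univariate function. There randomization gives no advantage once function values are available. Cartis, Gould and Toint [5] bound the cost of approximate high-order minimizers of composite functions. Kornowski, Padmanabhan and Shamir [6] prove hardness of local guarantees for Lipschitz functions of many variables. For global extrema there are the negative results of Specker [7], on computability, and of Stephens and Baritompa [8], on methods using local information. We have not found the thresholds above, or the separation between the two kinds of search, in the literature.

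Several of our tools are old. Hiding a dip between trial points is the argument of [8]. It does not suffice here, since a search may sample densely and so discover every dip eventually. Building one bad function by infinitely many perturbations is familiar from bounds on orders of convergence, such as that of Brent, Winograd and Wolfe [9]. The descent rule of Section 4 is modeled on Ekeland's variational principle [10]. The integral is the one in Osgood's uniqueness criterion for differential equations [11].

## 2. Notation.

For an integer $r\ge1$, or $r=\infty$, let $\mathcal F^r$ be the set of functions (1.1) on $[0,1]$, with $m$ arbitrary, such that $f_i\in C^r[0,1]$ and

$$F(\tfrac12)<\min\{F(0),F(1)\}.$$

The sums $\sum_i\max(0,f_i)$ treated in [1] are of the form (1.1), being maxima of $2^m$ partial sums. Local minima may be weak. We write $|E|$ for the Lebesgue measure of $E$, and $\|g\|_r$ for the largest of the uniform norms of $g,g',\dots,g^{(r)}$.

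At step $n$ a search chooses a trial point anywhere in $[0,1]$ and receives the exact values there of the $f_i$ and their derivatives up to order $r$. It then reports a closed interval $I_n$. Its choices are measurable functions of the data received and, if it is randomized, of a random seed. We require only that $|I_n|\to0$ with probability one for each $F\in\mathcal F^\infty$ with $m=1$. The intervals need not be nested, and their rate of decrease may depend on $F$.

A run *locates* $z$ if $|I_n|\to0$ and $z\in I_n$ for all sufficiently large $n$. The theoretical procedures of [1] become searches if a function comparison step is forced infinitely often, since each such step reduces their interval by a fixed factor.

A *gauge* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(t)\to0$ as $t\to0$. For finite $r$ we put

$$\psi(t)=t^r\omega(t),\qquad\psi(0)=0.$$

We call $z$ an *$(r,\omega)$-minimum* if there is a constant $C$ such that

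$$F(x)\ge F(z)-C\,\psi(|x-z|)\quad\text{for all }x\in[0,1]\text{ near }z. \tag{2.1}$$

A local minimum satisfies (2.1) for every gauge. A minimum of order $q>r$ corresponds to $\omega(t)=t^{q-r}$.

## 3. Bounds for Univariate Minimization Methods.

### 3.1 Bracketing Methods.

An interval $[a,b]$ is a *bracket* if some interior point $y$ has $F(y)\le\min\{F(a),F(b)\}$. A bracket contains a local minimum. Hence the following elementary result applies to any method which produces nested brackets shrinking to a point.

**Theorem 1.** *Let $r$ be finite and $F\in\mathcal F^r$. If $z$ is a limit of local minima of $F$, then $F(x)\ge F(z)-o(|x-z|^r)$ as $x\to z$.*

**Proof.** We may assume that $z$ is not a local minimum and, by symmetry, that local minima approach it from the right. Let $P_i$ be the Taylor polynomial of degree $r$ of $f_i$ at $z$. One of these, say $P_1$, is largest immediately to the right of $z$. If $P_i\ne P_1$, then $P_1-P_i\ge c(x-z)^r$ there for some $c>0$, and so $f_i<f_1$. Thus, immediately to the right of $z$, $F$ is the maximum of those $f_i$ with $P_i=P_1$.

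These functions satisfy $f_i'=P_1'+o((x-z)^{r-1})$. If $P_1$ were not constant, their derivatives would all have the same strict sign on an interval $(z,z+\delta)$. Then $F$ would be strictly monotone there, which is impossible. Hence $P_1\equiv F(z)$, and $F(x)\ge f_1(x)=F(z)+o(|x-z|^r)$ on both sides of $z$. ∎

If the $f_i$ are analytic on $[0,1]$, such a $z$ is a local minimum. Indeed, if other local minima accumulate at $z$ from one side, then $F$ agrees there with a single $f_i$, which must be constant.

### 3.2 Lower Bounds.

**Theorem 2.** *Let $r$ be finite and let $\omega$ be any gauge. For every deterministic search there is $F\in\mathcal F^r$, with $m=1$, on which the search locates no $(r,\omega)$-minimum.*

**Theorem 3.** *Let a randomized search be given. In each of the following cases there is $F\in\mathcal F^r$, with $m=1$, for which the conclusion holds with probability one.*

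*(a) If $r$ is finite and $\omega$ is a gauge with $\int_0^1dt/\omega(t)=\infty$, the search locates no $(r,\omega)$-minimum.*

*(b) If $r=\infty$, the search locates no local minimum.*

*(c) Let $r$ be finite, $p>0$ and $q>r+r/p$. If $|I_n|=O(n^{-p})$ with probability one on each member of $\mathcal F^\infty$ with $m=1$, the search locates no minimum of order $q$.*

The idea is to let the search commit itself to a short interval on a flat part of the graph. We then insert a small staircase which descends through that interval and is invisible at the points tried so far. The proofs require a definition and three lemmas.

Let $0<\epsilon\le1$ and $h>0$. Let $Q\subset[0,1]$ be a closed interval of length at least $5h$, one end of which is called its *foot*. An *$(\epsilon,h)$-staircase* on $Q$ is a $C^\infty$ function $g\le0$, with support in the interior of $Q$, such that:

- **(S1)** $\|g\|_r\le\epsilon$.
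- **(S2)** The zeros of $g'$ in $Q$ form finitely many closed intervals of positive length.
- **(S3)** There is $\gamma>0$ such that, for every zero $z\in Q$ of $g'$ at distance at least $h$ from the foot, some $x\in Q$ satisfies
$$0<|x-z|\le\epsilon,\qquad g(z)-g(x)\ge\max\{\gamma,\ \psi(|x-z|)/\epsilon\}.$$

In proving the lemmas we take $Q=[0,\ell]$ with foot $\ell$. Fix a $C^\infty$ function $S$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $S'>0$ on $(0,1)$. Put $\sigma=\|S\|_r$.

**Lemma 1.** *For every gauge and every finite set $X$ there is an $(\epsilon,h)$-staircase on $Q$ whose support misses $X$.*

**Proof.** Let $0=v_0<\dots<v_n=\ell$ include the points of $X\cap Q$. Take $w>0$ with $5w$ smaller than $\epsilon$, $h$ and every $v_{i+1}-v_i$, and put $a=\epsilon w^r/(4n\sigma)$. On $[v_i,v_{i+1}]$ write $s=x-v_i$ and $L=v_{i+1}-v_i$, and define

$$g(x)=-a\left[(2i+1)\,S\Big(\frac{s-w}{w}\Big)+S\Big(\frac{s-w}{L-4w}\Big)-(2i+2)\,S\Big(\frac{s-L+2w}{w}\Big)\right].$$

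Then $g=0$ for $s\le w$ and for $s\ge L-w$. We have $g'<0$ for $w<s<L-3w$ and $g'>0$ for $L-2w<s<L-w$. Between these two ranges $g=-(2i+2)a$. This gives (S2) and the condition on the support. Also $\|g\|_r\le4na\sigma w^{-r}=\epsilon$.

A zero $z\le\ell-h$ of $g'$ lies in $[v_i-3w,v_i+w]$ for some $i<n$, and has $g(z)\ge-2ia$. The point $x=v_i+2w$ has $g(x)\le-(2i+1)a$ and $0<x-z\le5w$. Hence (S3) holds with $\gamma=a$, provided $a\ge\psi(5w)/\epsilon$. This condition reads $\epsilon^2\ge4n\sigma5^r\omega(5w)$, and it holds for small $w$. ∎

Against a randomized search the set $X$ is not known. We therefore need many staircases with disjoint supports, and obtain them as follows.

Let $B$ be a positive integer and put

$$A=\frac{\epsilon}{\sigma(5B)^r}.$$

Suppose we are given finitely many consecutive *cells* in $Q$, beginning at $0$, with lengths $t_i$ and assigned depths $0<d_i\le At_i^r$. Divide each cell into $B$ equal parts. For $1\le b\le B$, define $g_b$ on the $b$-th part of cell $i$ by

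$$-d_i\,[S(5y-1)-S(5y-3)],$$

where $y\in[0,1]$ is the affine coordinate on that part, and let $g_b=0$ elsewhere. The $g_b$ have disjoint supports and satisfy (S1) and (S2). If $z$ lies in cell $i$ and $x$ is the center of the $b$-th part of cell $i+1$, then

$$0<x-z\le t_i+t_{i+1},\qquad g_b(z)-g_b(x)\ge d_{i+1}-d_i. \tag{3.1}$$

**Lemma 2.** *If $\int_0^1dt/\omega(t)=\infty$, then for every $B$ there are $B$ $(\epsilon,h)$-staircases on $Q$ with disjoint supports.*

**Proof.** Put $K=3^r/(A\epsilon)$. Choose $\tau>0$ with $3\tau\le\min\{\epsilon,h\}$ and $K\omega(3\tau)\le1$. Starting from $0<t_1<\tau$, define

$$t_{i+1}=t_i\,(1+K\omega(3t_i)),\qquad d_i=At_i^r.$$

The $t_i$ grow at least geometrically. If $n$ is the first index with $t_n>\tau$, then

$$\int_{t_1}^{\tau}\frac{dt}{\omega(3t)}\le\sum_{i<n}\frac{t_{i+1}-t_i}{\omega(3t_i)}=K\sum_{i<n}t_i.$$

We may therefore choose $t_1$ so small that $\sum_{i<n}t_i>\ell$. Retain the cells contained in $Q$. Since $t_i\le\tau$ for $i<n$, each $z\le\ell-h$ lies in a retained cell $i$ whose successor is also retained. In (3.1) we then have $x-z\le3t_i\le\epsilon$ and

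$$d_{i+1}-d_i\ge AKt_i^r\,\omega(3t_i)=\psi(3t_i)/\epsilon.$$

This proves (S3) with $\gamma=\psi(3t_1)/\epsilon$. ∎

**Lemma 3.** *Let $\psi(t)=t^q$ with $q>r$. Suppose that $h\le\epsilon$, $|Q|\le\nu h/3$ and*

$$\sigma\nu(15B)^rh^{q-r}\le\epsilon^2.$$

*Then there are $B$ $(\epsilon,h)$-staircases on $Q$ with disjoint supports.*

**Proof.** Take as many cells of length $h/3$ as fit in $Q$. There are at most $\nu$, so we may set $d_i=iA(h/3)^r/\nu$. Each $z\le\ell-h$ lies in a cell having a successor. In (3.1) we have $x-z\le h$ and

$$d_{i+1}-d_i=\frac{\epsilon h^r}{\sigma\nu(15B)^r}\ge h^q/\epsilon,$$

which gives (S3). ∎

**Proof of Theorems 2 and 3.** We construct functions $F_k\in\mathcal F^\infty$ with $m=1$. The zero set $T_k$ of $F_k'$ will consist of finitely many closed intervals of positive length. We begin with

$$F_1(x)=2+S(\tfrac13-x)+S(x-\tfrac23),\qquad T_1=[\tfrac13,\tfrac23].$$

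In parts (i) and (ii), probabilities refer to the run on $F_k$.

(i) *Choice of the feet.* Put $M=2^k$ and

$$\epsilon_k=2^{-k}\min\{1,\gamma_1,\dots,\gamma_{k-1}\},$$

where the $\gamma_j>0$ come from the earlier stages. Choose $h>0$ so that $H=5(M+1)h$ is at most the length of every component of $T_k$. Then choose $N_k>N_{k-1}$, with $N_0=0$, so that

$$\Pr(|I_{N_k}|>h)\le2^{-k}. \tag{3.2}$$

Cut the components of $T_k$ into pieces with lengths between $H$ and $2H$. For $1\le j\le M$, let $U_j$ consist of the points at distance $5jh$ from the left ends of the pieces, one in each piece. Distinct points of $\bigcup_jU_j$ are at least $5h$ apart. An interval of length at most $h$ therefore meets the closed $h$-neighborhood of at most one $U_j$. By (3.2) we can fix $j$ so that this neighborhood, which we call $E_k$, satisfies

$$\Pr(I_{N_k}\cap E_k\ne\emptyset)\le2\cdot2^{-k}. \tag{3.3}$$

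The point of $U_j$ in each piece divides it into two intervals $Q$ of length at least $5h$. We make that point the foot of both.

(ii) *Choice of the staircases.* Let $X_k$ be the set of the first $N_k$ trial points. We shall choose an $(\epsilon_k,h)$-staircase on every $Q$ so that their sum $G_k$ satisfies

$$\Pr(X_k\cap\operatorname{supp}G_k\ne\emptyset)\le2^{-k}. \tag{3.4}$$

For Theorem 2 the set $X_k$ is not random, and Lemma 1 applies.

For Theorem 3(a), apply Lemma 2 on each $Q$ with $B=MN_k$. This gives $B$ candidates for $G_k$ with disjoint supports. The set $X_k$ meets at most $N_k$ of these supports, so some candidate satisfies (3.4).

For Theorem 3(b), do the same at stage $k$ with $k$ in place of $r$ and $\omega(t)=t$.

For Theorem 3(c), take $\psi(t)=t^q$ and fix $p'$ with $r/(q-r)<p'<p$. In part (i) take $h=N_k^{-p'}$. For large $N_k$ both requirements of that part hold. So do the hypotheses of Lemma 3, with $\nu=30(M+1)$ and $B=MN_k$, because $N_k^rh^{q-r}\to0$ as $N_k\to\infty$. Select a candidate as in case (a).

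In every case let $\gamma_k$ be the least of the constants $\gamma$ of the chosen staircases, and put $F_{k+1}=F_k+G_k$. By (S2), $T_{k+1}$ is a subset of $T_k$ of the required form.

(iii) *The limit function.* Let $F=F_1+\sum_kG_k$. By (S1) the series converges in $C^r$, and in case (b) it converges in every $C^j$. Since $G_k\le0$ and $G_k$ vanishes at $0$ and $1$, we have $F\in\mathcal F^r$.

Outside $T_k$ we have $F=F_k$, and hence $F'\ne0$. Also $F'(0)<0<F'(1)$. As $\psi(t)=o(t)$, every local minimum and every $(r,\omega)$-minimum of $F$ lies in $\bigcap_kT_k$.

(iv) *The run on $F$.* Use the same seed for all the runs. By the Borel–Cantelli lemma, with probability one there is $k_0$ such that neither of the events in (3.3) and (3.4) occurs for $k\ge k_0$.

For such $k$, the runs on $F_k$ and $F_{k+1}$ agree for $N_k$ steps. Since the $N_k$ increase, it follows by induction that the first $N_k$ steps are the same on every $F_j$ with $j\ge k$, and that $X_k$ misses the support of every such $G_j$. Thus $F-F_k$ vanishes on $X_k$, together with all the derivatives supplied to the search. The run on $F$ therefore has the same first $N_k$ steps, and its interval $I_{N_k}$ misses $E_k$.

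Suppose that this run locates a point $z\in\bigcap_kT_k$. Then $z\notin E_k$ for all large $k$. Moreover $G_k'(z)=0$, since $z\in T_k\cap T_{k+1}$. Thus (S3) supplies a point $x_k$ in the same interval $Q$ with $0<|x_k-z|\le\epsilon_k$. Now $F_k$ is constant on $Q$, and

$$0\ge\sum_{j>k}G_j\ge-\sum_{j>k}\epsilon_j\ge-\gamma_k/2.$$

Consequently

$$F(z)-F(x_k)\ge G_k(z)-G_k(x_k)-\frac{\gamma_k}{2}\ge\frac12\max\Big\{\gamma_k,\ \frac{\psi(|x_k-z|)}{\epsilon_k}\Big\}.$$

The right side is positive and $x_k\to z$, so $z$ is not a local minimum. This settles case (b). In the other cases $\psi$ does not depend on $k$, and $\epsilon_k\to0$, so (2.1) fails for every $C$. ∎

The function constructed is positive, so $F=\max(0,F)$. The bounds therefore apply to each of the two types of function in [1].

## 4. A Randomized Algorithm.

In this section $r$ is finite and $\omega$ is a gauge with

$$\int_0^1\frac{dt}{\omega(t)}<\infty. \tag{4.1}$$

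Replacing $\omega$ by $\min(\omega,1)$ affects neither (2.1) nor (4.1), so we assume $\omega\le1$.

### 4.1 The Algorithm.

The algorithm proceeds in cycles $k=1,2,\dots$ and announces intervals from time to time. The interval $I_n$ is the one most recently announced, initially $[0,1]$.

Cycle $k$ begins with an interval $J_k$ and a point $y\in J_k$ at which $F$ is strictly lower than at both ends. Initially $J_1=[0,1]$ and $y=\frac12$. Within cycle $k$ we use, for $j\ge0$, the numbers

$$h_j=2^{-k}4^{-j},\qquad\eta_j=\min\{\eta(k,h_{j+1}),\ \psi(h_{j+2})/k\},$$

and integers $n_j$ with $(1-\eta_j)^{n_j}\le2^{-k-j}$. Here $\eta(k,h)$ is the positive number supplied by Lemma 5 below. It does not depend on $F$.

(i) Put $W_0=J_k$ and evaluate $F$ at $n_0$ independent uniform points of $W_0$. Replace $y$ by the lowest of these points and the old $y$, and put $c=F(y)$. We regard $W_0$ as *accepted*.

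(ii) For $j=1,2,\dots$, put $W_j=J_k\cap[y-h_j,y+h_j]$. Evaluate $F$ at the ends of $W_j$ and at $n_j$ independent uniform points of $W_j$. If no value is below $c$, accept and announce $W_j$, and go on to the next $j$. Otherwise let $u$ be one of these points with $d=c-F(u)>0$, and go to (iii).

(iii) Evaluate $F$ on a finite grid in $W_{j-1}$ which contains $u$ and both ends, and whose spacing is at most $\delta$, where

$$\delta\le h_j,\qquad k\delta\le d/4,\qquad k\delta\le\psi(d/(2k)). \tag{4.2}$$

A *valley* is the closed interval, possibly a single point, spanned by a maximal set of consecutive grid points at which $F<c-d/2$. The value $v(R)$ of a valley $R$ is the least value of $F$ at its grid points.

(iv) Start with the valley $R$ containing $u$. As long as some other valley $R'$ satisfies

$$v(R')\le v(R)-\psi(\operatorname{dist}(R,R')), \tag{4.3}$$

replace $R$ by the leftmost such $R'$.

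(v) Let $J_{k+1}$ be the interval between the two grid points adjacent to the final valley, and let $y$ be a lowest grid point of that valley. Announce $J_{k+1}$ and begin the next cycle.

### 4.2 Comments on the Algorithm.

Part (iv) terminates because the values strictly decrease. The ends of an accepted interval have $F\ge c$, so the adjacent grid points in (v) exist. They have $F\ge c-d/2$, whereas the new $y$ has $F(y)\le c-d$. The next cycle can therefore begin, and the announced intervals are nested brackets.

Random points are used only to show that the set where $F<c$ has small measure. A deterministic search cannot obtain this information: the staircase of Lemma 1 vanishes near every trial point but is negative on almost all of its interval. Once the measure is small, a descent which travels far must jump over many ridges. Smoothness prevents these from being too crowded, and each jump increases the depth by (4.3). Condition (4.1) then limits the distance traveled, as we now prove.

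### 4.3 Convergence Results.

**Theorem 4.** *Let $r$ be finite and let the gauge $\omega$ satisfy (4.1). For every $F\in\mathcal F^r$, with probability one, the nested brackets produced by the algorithm shrink to an $(r,\omega)$-minimum. The algorithm uses values of $F$ only, and requires neither $m$ nor bounds on the derivatives.*

We need two further lemmas. Say that $F$ has *size at most $k$* if $mr\le k$ and if $|f_i'|\le k$ and $|f_i^{(r)}|\le k$ for all $i$. Such a function has Lipschitz constant at most $k$.

**Lemma 4.** *Let $F$ have size at most $k$, and let $y_0<x_1<y_1<\dots<x_k<y_k$. If $F(y_i)\le\lambda$ and $F(x_i)\ge\lambda+\Delta$ for all $i$, with $\Delta>0$, then $\Delta\le k(y_k-y_0)^r$.*

**Proof.** Some component $f$ agrees with $F$ at $r$ of the $x_i$, and $f\le\lambda$ at all the $y_i$. Hence there are $r+1$ points of $[y_0,y_k]$ at which $f-\lambda-\Delta/2$ alternates in sign and has modulus at least $\Delta/2$. The $r+1$ terms of its divided difference at these points all have the same sign. The divided difference therefore has modulus at least $\Delta/(y_k-y_0)^r$. It also equals $f^{(r)}(\xi)/r!$ for some $\xi$, and so has modulus at most $k$. ∎

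**Lemma 5.** *For every integer $k\ge1$ and every $h>0$ there is $\eta=\eta(k,h)>0$, depending otherwise only on $r$ and $\omega$, with the following property. Let $F$ have size at most $k$, let $c$ be real and let $d>0$. Let $R_1,\dots,R_n$ be disjoint closed intervals in $[0,1]$, with points $y_i\in R_i$ and depths $D_i=c-F(y_i)$. Suppose that*

*(a) between any two of the intervals there is a point with $F\ge c-d/2$;*

*(b) $D_1\ge d$ and $D_{i+1}\ge D_i+\psi(\operatorname{dist}(R_i,R_{i+1}))$ for $i<n$;*

*(c) $\sum_i|R_i|\le\eta$ and $D_n\le k\eta$.*

*Then $\bigcup_iR_i$ has diameter at most $h$.*

**Proof.** Call $\operatorname{dist}(R_i,R_{i+1})$ a *jump*. Divide the sequence into blocks $R_i,\dots,R_{i+k}$, for $i=1,k+1,2k+1,\dots$, followed by a remainder with fewer than $k$ jumps. Consecutive groups share an interval, so it suffices to add their diameters.

Consider a block with largest jump $t$ and with total interval length $\ell$. Its diameter is at most $\ell+kt$. Each interval belongs to at most two blocks, so the blocks with $t\le\ell$ contribute at most $2(k+1)\eta$ in all.

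Now suppose $t>\ell$, so that the diameter is at most $(k+1)t$. The $k+1$ points $y_i,\dots,y_{i+k}$ have $F\le c-D_i$. When arranged from left to right, they are separated by points with $F\ge c-D_i/2$. Lemma 4 gives $D_i/2\le k((k+1)t)^r$, and hence

$$D_i\le(\kappa t)^r,\qquad\kappa=2k(k+1).$$

Put $s_i=D_i^{1/r}$ and $s'=(D_i+\psi(t))^{1/r}$. By (b), $s'\le s_{i+k}$. Since $\omega\le1$, we also have $s'\le2\kappa t$. Therefore

$$t^r\omega(t)=(s')^r-s_i^r\le r(2\kappa t)^{r-1}(s'-s_i).$$

For $s\le s'$ we have $\omega(s/(2\kappa))\le\omega(t)$, and so

$$t\le r(2\kappa)^{r-1}\int_{s_i}^{s_{i+k}}\frac{ds}{\omega(s/(2\kappa))}.$$

The ranges of integration for different blocks do not overlap, and they lie in $[0,(k\eta)^{1/r}]$.

Finally, every jump $t$ in the remainder has $\psi(t)\le k\eta$. The total diameter is thus at most

$$(2k+3)\eta+(k+1)r(2\kappa)^{r-1}\int_0^{(k\eta)^{1/r}}\frac{ds}{\omega(s/(2\kappa))}+k\sup\{t:\psi(t)\le k\eta\}.$$

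By (4.1) this tends to zero with $\eta$. ∎

**Proof of Theorem 4.** We first show that, with probability one, all but finitely many of the accepted intervals, counted over all cycles, satisfy

$$|\{x\in W_j:F(x)<c\}|\le\eta_j. \tag{4.4}$$

For $j\ge1$, condition on the history before $W_j$ is sampled. Since $|W_j|\le1$, an interval violating (4.4) is accepted with probability at most $(1-\eta_j)^{n_j}$.

For $j=0$ we may assume $|W_0|>\eta_0$. Let $\lambda$ be the least number with $|\{x\in W_0:F(x)\le\lambda\}|\ge\eta_0$. Then $|\{x\in W_0:F(x)<\lambda\}|\le\eta_0$. Hence (4.4) can fail only if every sampled value exceeds $\lambda$, which has probability at most $(1-\eta_0)^{n_0}$.

The bounds $2^{-k-j}$ are summable, so the assertion follows from the Borel–Cantelli lemma. Fix a run for which it holds.

Let $\Lambda>0$ be a Lipschitz constant for $F$. If a point of an accepted $W_j$ has $F=c-D$ with $D>0$, then $F<c$ at all points less than $D/\Lambda$ from it. These points lie in $W_j$, because $F\ge c$ at its ends. Thus (4.4) implies

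$$F\ge c-\Lambda\eta_j\quad\text{on }W_j. \tag{4.5}$$

*Case (i): some cycle never ends.* The intervals $W_j$ shrink to $y$, which is interior to $J_k$. For large $j$ and $x\in W_j\setminus W_{j+1}$ we have $|x-y|>h_{j+1}$. Since $\eta_j\le\psi(h_{j+1})$, (4.5) gives $F(x)\ge F(y)-\Lambda\psi(|x-y|)$. Hence $y$ satisfies (2.1).

*Case (ii): there are infinitely many cycles.* Consider any $k$ so large that $F$ has size at most $k$ and (4.4) holds throughout cycle $k$. We may then take $\Lambda=k$. Let $j$ be the index at which part (ii) stops.

By (4.2), $F<c$ throughout each valley. The valleys visited in part (iv), with their lowest grid points, therefore satisfy the hypotheses of Lemma 5 with $h=h_j$. Indeed, (a) holds by the definition of a valley, (b) by (4.3), and (c) by (4.4) and (4.5) for $W_{j-1}$. The first valley contains $u$, and $|u-y|\le h_j$. Since $\delta\le h_j$, we obtain

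$$J_{k+1}\subset[y-3h_j,\ y+3h_j], \tag{4.6}$$

where $y$ is the point chosen in part (i).

Hence the $J_k$ shrink to a point $z$. The values at the successive points $y$ never increase, and these points tend to $z$. It follows that $z$ is interior to every $J_k$, and that the final valley $R$ of cycle $k$ satisfies

$$F(z)\le v(R)\le c-d.$$

We claim that

$$F(x)\ge F(z)-2\psi(|x-z|)\qquad\text{for }x\in J_k\setminus J_{k+1}. \tag{4.7}$$

Suppose first that $x\in W_i\setminus W_{i+1}$ with $i\le j-2$. By (4.6),

$$|x-z|\ge h_{i+1}-3h_j\ge h_{i+2}.$$

By (4.5), $F(x)\ge c-k\eta_i\ge F(z)-\psi(h_{i+2})$, which gives (4.7).

It remains to treat $x\in W_{j-1}\setminus J_{k+1}$, and we may assume $F(x)<F(z)$. By (4.2), the grid points within $\delta$ of $x$ or of $z$ have $F\le c-3d/4$. Thus both $x$ and $z$ lie in valleys. The valley containing $z$ is $R$, and the one containing $x$ is some $R'\ne R$. Since (4.3) fails when part (iv) ends,

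$$F(x)\ge v(R')-k\delta>v(R)-\psi(|x-z|)-k\delta.$$

An end of $J_{k+1}$, at which $F\ge c-d/2$, lies between $x$ and $z$. Therefore $|x-z|\ge d/(2k)$, and (4.2) gives $k\delta\le\psi(|x-z|)$. As $v(R)\ge F(z)$, this proves (4.7).

Every $x\ne z$ sufficiently near $z$ belongs to $J_k\setminus J_{k+1}$ for some $k$ to which (4.7) applies. Hence $z$ satisfies (2.1). ∎

Theorems 3(a) and 4 show that (4.1) is necessary and sufficient. For example, writing $t=|x-z|$, a randomized search can guarantee the remainder $O(t^{r+1}\log^\beta(1/t))$ exactly when $\beta>1$.

## 5. Extensions to a Wider Class of Methods.

The lower bounds also apply to methods which report no intervals but have a rate of convergence.

**Theorem 5.** *Let a deterministic or randomized method produce an estimate $x_n$ after $n$ evaluations of $F$ and all its derivatives. For every positive sequence $\rho_n\to0$ there is $F\in\mathcal F^\infty$, with $m=1$, such that with probability one no local minimum $z$ satisfies $|x_n-z|=O(\rho_n)$.*

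**Proof.** Report $I_n=[x_n-\sqrt{\rho_n},\,x_n+\sqrt{\rho_n}]$. This defines a search which locates every $z$ with $|x_n-z|=O(\rho_n)$. Apply Theorem 3(b). ∎

Theorems 2 and 3(a) extend in the same way.

A deterministic method whose trial points themselves always converge, as in [1], can be defeated by the simpler argument of hidden dips. Run it on the function $F_1$ of Section 3.2, and let $z$ be the limit. If $z\notin T_1$, it is not a local minimum. Otherwise the trial points and $z$ form a closed countable set, so there are disjoint intervals in $T_1$ which miss this set and tend to $z$. Subtract on the $j$-th interval a nonzero, nonnegative smooth bump of $C^j$ norm at most $2^{-j}$. The run is unchanged, the new function is $C^\infty$, and $z$ is not a local minimum.

Convergence to a local minimum is possible if all these requirements are dropped. Evaluate $F$ at the points $i/N$, and take the leftmost one whose value is within $N^{-1/2}$ of the least value found. Let $z$ be the leftmost global minimum. Since $F$ is Lipschitz continuous, the chosen point is at most $z+1/N$ for large $N$. Every accumulation point of the chosen points is a global minimum, so they converge to $z$.

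Thus a deterministic modification which achieves the aim of the remark in [1] for all $C^\infty$ functions must give up the shrinking interval of uncertainty, every prescribed rate of convergence, and the convergence of its trial points.

## 6. Concluding Remarks.

For continuously differentiable components, the stationarity given by ordinary bracketing admits no prescribed improvement in its remainder by a deterministic search. With $r$ continuous derivatives the same is true at order $r$, and the further improvement available from random sampling is described exactly by (4.1).

Like the convergence theorems of [1], these results concern limits in exact arithmetic. A bracket returned at a positive tolerance still contains a local minimum, and our counterexamples depend on the search they defeat. We have proved no bound on the number of evaluations used by the algorithm of Section 4. For $r<q<r+1$, Theorem 3(c) excludes interval lengths $O(n^{-p})$ with $p>r/(q-r)$. We do not know whether every smaller $p$ can be attained.
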